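# Weights Are a Cache: The Optimal Trade-off Between In-Weight and In-Tool Learning for Multi-Hop Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model can keep knowledge in its weights or fetch it with a tool. We determine the optimal trade-off between the two for questions that chain $k$ facts. The weights and the external index may be arbitrary encodings of the database, and computation is unrestricted. We prove that, on random databases, every such system is matched on almost every question by an elementary strategy: memorize a set of individual facts, and look up the remaining hops in a table of short paths. This strategy needs the same weights, up to a small fraction of the size of the database. Weights that can hold a fraction $\alpha$ of the database therefore save a fraction $\alpha$ of the tool calls, and essentially no more. No index improves on this until its size is within a constant factor of the table of all two-hop answers. We also find the optimal index size for every fixed number of calls, and we show that logarithmically many parallel calls to a linear-size index do not reduce latency.

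## 1 Introduction

Language models increasingly answer questions by combining what they remember with what they retrieve (Lewis et al., 2020; Schick et al., 2023). Houliston et al. (2025) formalized the two extremes of this design. A model that relies on its weights recalls a number of facts at most proportional to its size. A small model with a lookup tool recalls any number of facts.

Actual systems lie between these extremes, and their questions often involve several facts. Their designers spend three resources: bits in the weights, bits in an external index, and tool calls. One might hope to gain by mixing them cleverly. Weights hold distributed representations, in which one bit contributes to many facts. An index can hold summaries of whole neighborhoods of a knowledge graph. A retrieved record could also unlock information that the weights hold in coded form. What is the best way to divide knowledge between weights and tools?

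We answer this question for multi-hop recall, and we find that none of these devices beats plain memorization combined with plain tables.

**Contributions.** Consider $n$ entities and $m$ relations, so that the database takes about $H=nm\log n$ bits.

1. We prove that from any system one can extract a set of facts that its weights have effectively memorized. If the index has at most $\kappa m^jH$ bits, for a constant $\kappa>0$, then the system makes at least as many calls as it takes intervals of length $j$ to cover the other hops (Theorem 3.3). This is optimal question by question (Theorem 4.1).
2. We deduce that $\alpha H$ bits of weights leave $(1-\alpha)k$ calls per question, for every index of at most $\kappa mH$ bits (Corollary 4.3).
3. We show that answering with $t<k$ calls takes an index of $\Theta(nm^{\lceil k/t\rceil}\log n)$ bits, unless the weights hold a constant fraction of the database (Corollary 4.4). For sufficiently many relations, the case $t=1$ settles a question left open by Ravfogel et al. (2026).
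4. We prove that, on every database, each hop that is not memorized costs a full round of interaction, even when a logarithmic number of calls to a linear-size index may be issued in parallel (Theorem 5.1).

**Related work.** The storage capacity of weights is measured by Allen-Zhu and Li (2025) and analyzed by Nichani et al. (2025). Blum et al. (2025) study retrieval when parametric knowledge is modeled as a subgraph of the knowledge graph. For our task, such a description is a consequence rather than an assumption. The closest work is Ravfogel et al. (2026), whose multi-hop task we use. They bound the weights of a model that reads one entity embedding, which is a special case of one tool call.

Our systems are cell-probe data structures (Yao, 1981) with a large memory that is free to read. The proofs build on cell sampling (Siegel, 1989; Panigrahy et al., 2010; Larsen, 2012), and on the practice of publishing frequently read cells (Pătraşcu and Thorup, 2006; Pătraşcu and Viola, 2010). Strong constant-probe bounds are known for problems with highly independent answers (Siegel, 1989; Korten et al., 2025), whereas multi-hop answers are highly dependent. Presampling (Unruh, 2007; Coretti et al., 2018) also replaces advice by known entries, but it concerns access to the raw data and is vacuous when the advice is a constant fraction of it. Pointer chasing is classical in communication complexity (Nisan and Wigderson, 1993). Space–time upper bounds for path queries appear in database theory (Zhao et al., 2023).

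We add two ingredients to these methods. We recover facts from the addresses of the calls as well as from the answers, and we use an uncrossing inequality for locally tree-like graphs to account for each hop.

## 2 Setting

Logarithms are in base two, and $O(\cdot)$ hides absolute constants. A *database* $f$ consists of $m\ge2$ bijections $f_r:[n]\to[n]$, one for each relation $r\in[m]$. A *fact* is a pair $c=(e,r)$, and its value is $f(c)=f_r(e)$. We write
$$N=nm,\qquad H=N\log n .$$

**Questions.** A question is a tuple $q=(e_0,r_1,\dots,r_k)$, such as "Who is the mentor of the spouse of Ada?". It defines entities $e_i=f_{r_i}(e_{i-1})$ and *hops* $c_i=(e_{i-1},r_i)$. Its answer is $e_k$.

Questions are drawn uniformly. The map $q\mapsto(c_i,(r_y)_{y\ne i})$ is a bijection. Hence $c_i$ is a uniform fact, and the other relations are uniform and independent given $c_i$.

**Definition 2.1 (System).** A *system* consists of a learner and an algorithm. The learner is an arbitrary map from databases to *weights* $\theta\in\{0,1\}^P$ and an *index* of $M$ cells of $w\ge\log M$ bits each. The size of the index is $S=Mw$. The algorithm receives $\theta$ and $q$, makes adaptive *calls*, each of which returns the cell at a chosen address, and outputs an entity.

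A cell may be a single fact, an embedding or a long document. The definition covers every architecture and training procedure, with chains of thought of any length. We take the algorithm to be deterministic; for a randomized one, the theorems apply to each value of its seed.

Throughout, $\varepsilon\in(0,1/10]$, and we work in the regime of many entities:
$$w\,m^k\le n^{\varepsilon}.\tag{1}$$

Our goal is to show that weights, however they were obtained, contain explicit facts.

**Definition 2.2 (Cache).** A *decoder* is a map $\mathrm{Dec}$ that may depend on the algorithm and on the parameters, but not on the database. A set $K$ of facts is a *cache of $\theta$* if $\mathrm{Dec}(\theta,s)=(K,f|_K)$ for some string $s$ of $O(\varepsilon)H$ bits.

The decoder has no access to the index, so a cache is determined by the weights alone, up to $O(\varepsilon)H$ bits.

Finally, $\mathrm{cov}_j(q,K)$ denotes the least number of intervals of $j$ consecutive integers needed to cover $\{i: c_i\notin K\}$. In particular, $\mathrm{cov}_1(q,K)$ is the number of uncached hops.

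## 3 Weight–Tool Lower Bound

The lower bound holds for every database whose graph is locally sparse.

**Definition 3.1 (Sparsity).** A database is *sparse* if, for every set $U$ of at most $n^{1/4}$ entities, the walks of at most $k$ hops that start and end in $U$ use at most $4k|U|$ distinct facts in total.

**Lemma 3.2.** *Under (1), and for $n$ large in terms of $k$, a uniformly random database is sparse with probability $1-O(n^{-1/3})$.*

The proof is a standard exposure argument, given in Appendix A.1.

**Theorem 3.3 (Weights are a cache).** *For every $k\ge2$ and $\varepsilon$ there is $\kappa>0$ with the following property. Let $1\le j<k$, and consider a system satisfying (1) with*
$$m\ge1/\kappa,\qquad S\le\kappa\,m^jH .$$
*There is a decoder such that, for every sparse database, the weights have a cache $K$ with*
$$\Pr_q\big[\text{the system answers } q \text{ correctly with fewer than } \mathrm{cov}_j(q,K)\text{ calls}\big]=O(\varepsilon).$$

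There is no restriction on $P$. The table of all $(j+1)$-hop answers has $O(m^jH)$ bits, so the condition on $S$ is sharp up to the constant.

*Proof sketch.* We give the decoder a small random sample of relations and cells, and try to recover a fact $c$ from a question that passes through it.

*Reading the answer.* If the other relations of the question and all of its calls were sampled, the decoder runs the system and walks back from the answer to $f(c)$. Such a question usually exists, unless some set of calls is too predictable given $c$.

*Reading the addresses.* Calls may be predictable given $c$ simply because the system already knows $f(c)$. In that case their addresses point to a later entity of the path. A small sample of these pointers again reveals $f(c)$.

*Counting the other hops.* A hop that resists both methods is blocked by a set of calls. When two blocking sets overlap, sparsity lets us merge them into one set that blocks the entire stretch between the two hops. An entropy count shows that $a$ calls block a stretch of at most $ja$ hops. The complete proof is in Appendix A.3. ∎

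## 4 Weight–Tool Upper Bound

The number of calls in Theorem 3.3 is attained with a much smaller index.

**Theorem 4.1 (Cache and table).** *Given a cache $K$ of $\theta$, there is a strategy with $P+O(\varepsilon)H$ bits of weights and an index of $O(m^{j-1}H)$ bits that answers every question correctly with exactly $\mathrm{cov}_j(q,K)$ calls.*

*Proof.* The weights are $(\theta,s)$. The index lists the endpoints of all walks of one to $j$ hops, in at most $2nm^j$ cells of $O(\log n)$ bits. The strategy follows cached hops for free. At an uncached hop it makes one call and advances by $j$ hops, or to the end of the question. This is the greedy cover of points by intervals, which is optimal. ∎

Theorems 3.3 and 4.1 show that caches and tables dominate all other strategies. To obtain numerical laws, we bound the size of a cache, in the spirit of the counting bound of Houliston et al. (2025).

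**Lemma 4.2.** *Let $f$ be uniformly random and $P\le\alpha H$. For any decoder, with probability at least $1-2^{-N}$, every cache satisfies $|K|\le(\alpha+O(\varepsilon))N$.*

*Proof.* There are at least $(n/\mathrm e)^N$ databases, and at most $n^{(1-\beta)N}$ of them agree with given values on $\beta N$ or more facts. The decoder has at most $2^{(\alpha+O(\varepsilon))H}$ possible inputs. A cache of size at least $\beta N$ therefore exists with probability at most $\mathrm e^N2^{(\alpha-\beta+O(\varepsilon))H}$. Since $\varepsilon H\ge N$ by (1), a suitable $\beta=\alpha+O(\varepsilon)$ makes this at most $2^{-N}$. ∎

In the next two corollaries, $f$ is uniformly random, (1) holds, $m\ge1/\kappa$, and the system is correct with probability at least $1-\varepsilon$ over $f$ and $q$. We take $\kappa$ small enough that Lemma 3.2 fails with probability at most $\varepsilon$.

**Corollary 4.3 (Exchange rate).** *If $P\le\alpha H$ with $\alpha\le1$, and $S\le\kappa mH$, the expected number of calls is at least*
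$$(1-\alpha-O(\varepsilon))\,k .$$
*With the raw database as index, $(1-\alpha+1/m)k$ calls suffice on average.*

*Proof.* Each hop is a uniform fact, so $\mathbb E_q\,\mathrm{cov}_1(q,K)=k(1-|K|/N)$. Apply Theorem 3.3 with $j=1$, and then Lemma 4.2. The exceptional events cost $O(\varepsilon)k$. For the upper bound, memorize $\lfloor\alpha m\rfloor$ relations. ∎

**Corollary 4.4 (Index size).** *If the system makes at most $t$ calls per question, where $1\le t<k$, then*
$$P\ge\Big(\frac1{t+1}-O(\varepsilon)\Big)H\qquad\text{or}\qquad S>\kappa\,n\,m^{\lceil k/t\rceil}\log n .$$
*An index of $O(nm^{\lceil k/t\rceil}\log n)$ bits suffices with $P=0$.*

*Proof.* Let $j=\lceil k/t\rceil-1$, so that $tj+1\le k$. If $S\le\kappa m^jH$, then Theorem 3.3 applies. No $t$ intervals of length $j$ cover the positions $1,j+1,\dots,tj+1$. One of these $t+1$ hops is therefore cached with probability $1-O(\varepsilon)$. This gives $(t+1)\,\mathbb E|K|/N\ge1-O(\varepsilon)$, and Lemma 4.2 concludes. The upper bound is the table of Theorem 4.1 for walks of up to $\lceil k/t\rceil$ hops. ∎

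**Entity embeddings.** Ravfogel et al. (2026) consider models that answer without a chain of thought, from the $D$-bit embeddings of the prompt tokens and $W$ further bits of weights. When $D$ is about $m^a$ with $1<a<k$, their Theorem 4.2 bounds $W$ below by a quantity of order $n\log n/m^k$. Their Remark 4.1 suggests that the truth may scale like $n/m^a$, and leaves this regime open.

Such a model makes one call, to the embedding of $e_0$. The relation embeddings add only $mD$ bits to the weights. If $m\ge1/\kappa$ and $m^{2k}\log n\le n^\varepsilon$, Corollary 4.4 gives
$$D\le\kappa\,m^k\log n\quad\Longrightarrow\quad W\ge\big(\tfrac12-O(\varepsilon)\big)\,nm\log n .$$
There is thus no gradual polynomial decay. The weights must hold about half of the database until the embeddings are within a constant factor of listing every $k$-hop answer.

## 5 Parallel Tool Calls

Latency depends on the number of *rounds*, where a round is a batch of calls issued together. A system might try to save rounds by fetching several records speculatively. The next theorem rules this out for moderately many calls. It holds for every database, however correlated its facts are.

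**Theorem 5.1 (One round per uncached hop).** *Consider a system satisfying (1) that makes at most $T\ge1$ calls per question and has $S\le\Lambda H$, where $\Lambda\ge1$ and*
$$m\ge2k^5T^2\varepsilon^{-3}(\Lambda/\varepsilon)^{2T}.$$
*There is a decoder such that, for every database, the weights have a cache $K$ with*
$$\Pr_q\big[\text{the system answers } q \text{ correctly in fewer than } \mathrm{cov}_1(q,K)\text{ rounds}\big]=O(\varepsilon).$$

*Proof sketch.* Call a cell attached to a fact if it is often read by questions through that fact. If the system never reads a cell attached to $c_i$, sampling recovers $f(c_i)$ from the answer. If it requests a cell attached to a later hop without first reading one attached to $c_i$, sampling recovers $f(c_i)$ from that address. The remaining hops occupy distinct rounds. Details are in Appendix A.4. ∎

For fixed $k$, $\varepsilon$ and $\Lambda$, the theorem allows $T$ of order $\log m$. By the argument of Corollary 4.3, an accurate system then needs $(1-\alpha-O(\varepsilon))k$ rounds on a random database.

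## 6 Discussion

For multi-hop recall, the optimal division of knowledge has a simple form. Weights act as a cache of individual facts, and an index acts as a table of short paths. The two resources behave very differently. With an index of moderate size, each fact added to the weights yields the same expected saving. The index instead improves in steps: it must grow by a factor of order $m$ before a call can cover one more hop. A small model with a lookup tool can therefore reach any amount of knowledge, but it pays one call for each reasoning step that it has not memorized or precomputed.

**Limitations.** The results are information-theoretic, and the constant $\kappa$ is small. They do not say whether gradient descent finds an optimal cache. We assume that relations are bijections; with many-to-one relations, early hops can become irrelevant. A call is a lookup, so a tool that performs its own search must be charged for the cells it reads. Finally, Theorem 5.1 stops at logarithmically many calls, the usual limit of cell sampling. We do not resolve the case of polynomially many parallel calls.

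# Appendix

## A Theoretical Details

### A.1 Proof of Lemma 3.2

Suppose that a set $U$ of $u\le n^{1/4}$ entities violates sparsity. We grow a subgraph, starting from the entities of $U$ and no facts.

While some walk of at most $k$ hops from $U$ to $U$ uses a new fact, we add one *stretch* of that walk. The stretch begins at the first new fact, and ends as soon as it reaches an entity already present, possibly one added by the stretch itself. It starts at a present entity and consists of at most $k$ facts, all of them new. The process therefore lasts at least $4u$ steps. During the first $4u$ steps, the subgraph has at most $v=5ku$ entities and at most $v$ facts.

There are at most $n^u$ choices of $U$. Each stretch is specified by the rank of its starting entity and by its relations, in at most $vkm^k$ ways. Expose the values of $f$ along the stretches in order. The last fact of a stretch has not been exposed before, so it lands on a present entity with probability at most $v/(n-v)\le2v/n$.

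Since $m^k\le n^{1/10}$, the failure probability for large $n$ is at most
$$\sum_{1\le u\le n^{1/4}} n^u\Big(\frac{2km^kv^2}{n}\Big)^{4u}\le\sum_{u\ge1}n^u\,n^{-4u/3}=O(n^{-1/3}).\qquad∎$$

### A.2 Extracting a cache

From now on, the database, the weights and the index are fixed. Both lower bounds use the following lemma.

Consider finitely many independent coins, where coin $\omega$ succeeds with probability $\pi_\omega>0$. Their outcomes determine a string $\xi$, called the *sketch*. For each $i\in[k]$, let $\mathcal W_i$ be a set of questions, and assign to each $q\in\mathcal W_i$ a set $\Omega_i(q)$ of coins. Put
$$\Gamma_i(q,q')=\prod_{\omega\in\Omega_i(q)\cap\Omega_i(q')}\pi_\omega^{-1}.$$

**Lemma A.1 (Extraction).** *Assume the following.*

*(a) The expected length of $\xi$ is $O(\varepsilon)H$.*

*(b) Whenever $q\in\mathcal W_i$ and all coins of $\Omega_i(q)$ succeed, a fixed procedure computes $f(c_i(q))$ from $\theta$, $\xi$, $c_i(q)$ and a hint of $O(\varepsilon\log n)$ bits.*

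*(c) For every $q\in\mathcal W_i$, and for $q'$ uniform subject to $c_i(q')=c_i(q)$,*
$$\mathbb E_{q'}\big[\mathbf 1\{q'\in\mathcal W_i\}\,(\Gamma_i(q,q')-1)\big]\le2\varepsilon/k .$$

*Then $\theta$ has a cache $K$ with $\Pr_q[\exists i:\ q\in\mathcal W_i\text{ and }c_i\notin K]\le6\varepsilon$.*

*Proof.* Let $K$ consist of the facts $c_i(q)$ such that $q\in\mathcal W_i$ and all coins of $\Omega_i(q)$ succeed.

Fix $i$ and $c$ with $\sigma=\Pr[q\in\mathcal W_i\mid c_i=c]>0$, and consider the following function of the coins:
$$G=\mathbb E_q\Big[\mathbf 1\{q\in\mathcal W_i\}\prod_{\omega\in\Omega_i(q)}\frac{\mathbf 1\{\omega\text{ succeeds}\}}{\pi_\omega}\ \Big|\ c_i=c\Big].$$
Its mean is $\sigma$, and its variance is at most $2\varepsilon\sigma/k$ by (c). Chebyshev's inequality gives
$$\sigma\Pr[c\notin K]\le\sigma\Pr[G=0]\le2\varepsilon/k .$$
Averaging over $c$ and summing over $i$, the probability in the statement has expectation at most $2\varepsilon$ over the coins.

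By Markov's inequality, some outcome makes both this probability and the length of $\xi$ at most three times their expectations. Let $s$ consist of $\xi$, the $N$-bit indicator of $K$, and one hint for each fact of $K$. Its length is $O(\varepsilon)H$. ∎

### A.3 Proof of Theorem 3.3

We choose $\lambda$ large in terms of $k$ and $\varepsilon$, and set
$$\Delta=k(k+2)\lambda+1,\qquad h=j\log m-\Delta,\qquad p=2^{-h},\qquad T=\lceil k/j\rceil-1 .$$
We then choose $\kappa\le\varepsilon2^{-\Delta}/k$ small enough that $m$, and hence $n$, is large in terms of $k$, $\varepsilon$ and $\lambda$. This ensures
$$p\le1,\qquad kpS\le\varepsilon H,\qquad \log w+hT\le\varepsilon\log n,\qquad \log M=O(\log n).$$

We always have $\mathrm{cov}_j\le T+1$. It thus suffices to consider questions that are answered correctly with at most $T$ calls. We call them *short*.

**Notation.** For any question and $\tau\in[T]$, let $X_\tau$ be the address of call $\tau$, or $\bot$ if there is no such call. Write $X_A=(X_\tau)_{\tau\in A}$ and $c_I=(c_i)_{i\in I}$. For a function $Z$ of the question, its surprisal at $q$ is
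$$\iota(Z)=-\log\Pr_{q'}[Z(q')=Z(q)],$$
and $\iota(Z\mid Z')=\iota(Z,Z')-\iota(Z')$.

A cell $x$ is *popular for $\tau$* if $\Pr[X_\tau=x]\ge w/N$. Let $V=V(q)$ be the set of $\tau\in[T]$ such that $X_\tau$ is neither $\bot$ nor popular for $\tau$. For nonempty $A\subseteq V$, define
$$\varphi(A,Z)=\iota(X_A,Z)-\log N-h|A| .$$

We record two properties. First, since $c_i$ is uniform,
$$\Pr_{q'}\big[X_A(q')=X_A(q)\ \big|\ c_i(q')=c_i(q)\big]=p^{|A|}\,2^{-\varphi(A,c_i)}.\tag{2}$$
Second, let $\emptyset\ne C\subseteq A\subseteq V$. Then $\iota(X_C,Z)\le\iota(X_A,Z)$ and $\iota(X_C)\ge\log(N/w)$, so
$$\iota(Z\mid X_C)\le\varphi(A,Z)+\varepsilon\log n .\tag{3}$$

**Three kinds of hops.** Fix a short question. Position $i$ is *answer-readable* if $\varphi(A,c_i)\ge\lambda$ for every nonempty $A\subseteq V$.

Otherwise, let $\tau_i$ be the least integer such that some nonempty $A\subseteq V\cap[\tau_i]$ has $\varphi(A,c_i)<\lambda$. Let $A_i$ minimize $\varphi(\cdot,c_i)$ over the nonempty subsets of $V\cap[\tau_i]$, and let $\psi_i<\lambda$ be the minimum. Position $i$ is *address-readable* if
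$$\varphi(C,e_z)\le\psi_i-2\lambda\quad\text{for some nonempty }C\subseteq A_i\text{ and some }z\in\{i,\dots,k\}.\tag{4}$$
In that case we fix one such pair $(C,z)$.

The remaining positions are *blocked*. Let $\mathcal W_i$ be the set of short questions in which position $i$ is not blocked. We first verify the hypotheses of Lemma A.1, and then count the blocked positions.

**The sketch.** We use three families of coins.

- Each relation has a coin of probability $\varepsilon$.
- Each pair $(\tau,x)\in[T]\times[M]$ has a *cell coin* of probability $p$.
- A *pointer* is a tuple $(C,z,x_C,e)$ with $\emptyset\neq C\subseteq[T]$, $z\in[k]$, $x_C\in[M]^C$ and $e\in[n]$, such that $\Pr[X_C=x_C]>0$ and $\Pr[e_z=e\mid X_C=x_C]\ge n^{-\varepsilon}$. Each pointer has a coin of probability
$$\nu=\min\Big\{1,\ \frac{N\Pr[X_C=x_C,\ e_z=e]}{2^{\lambda}\,p^{|C|-1}}\Big\}.$$

The sketch contains the bijection $f_r$ for each relation whose coin succeeds. It contains the address and content of each cell that is popular for some $\tau$ or has a successful cell coin. Finally, it contains each pointer for which its own coin and the cell coins $(\tau,x_\tau)$, $\tau\in C\setminus\{\max C\}$, all succeed.

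▶ **Fact 1: the sketch has expected length $O(\varepsilon)H$.**

The relations take $O(\varepsilon)H$ bits in expectation. There are at most $kN/w$ popular cells. They take $O(kN)=O(\varepsilon)H$ bits, since $k\le\varepsilon\log n$. The sampled cells take $O(kpS)=O(\varepsilon)H$ bits in expectation.

For each $(C,z)$, the expected number of stored pointers is $\sum p^{|C|-1}\nu\le2^{-\lambda}N$. Each takes $O(k\log n)$ bits. Their total is $O(k^22^{k-\lambda})H$, which is $O(\varepsilon)H$ for large $\lambda$.

▶ **Fact 2: readable hops can be decoded.**

If $i$ is answer-readable, let $V'=V$. If it is address-readable, let $V'=V\cap[\max C-1]$. The set $\Omega_i(q)$ consists of the coins of the relations $r_y$ for $y\ne i$, and the cell coins $(\tau,X_\tau)$ for $\tau\in V'$. In the address-readable case it also contains the coin of $(C,z,X_C,e_z)$. This tuple is a pointer by (3), because $\varphi(C,e_z)<0$.

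Suppose that all these coins succeed. The hint gives $i$, the case, and the relations $r_y$ for $y\ne i$. The decoder walks back from $c_i$ to $e_0$, and thus knows $q$.

In the answer-readable case, every cell read on $q$ is in the sketch. The decoder runs the algorithm and obtains $e_k$.

In the address-readable case, the decoder runs the algorithm until it issues call number $\max C$. This reveals $X_C$, without using the content of that last call. The pointer $(C,z,X_C,e_z)$ is stored, and at most $n^\varepsilon$ pointers share its first three components. The hint also gives $C$, $z$ and the rank of the correct pointer, which reveals $e_z$.

In both cases the decoder walks back to $e_i=f(c_i)$. By (1), the hint has $O(\varepsilon\log n)$ bits.

▶ **Fact 3: condition (c) of Lemma A.1 holds.**

Fix $q\in\mathcal W_i$. Every nonempty $B\subseteq V'$ has $\varphi(B,c_i)\ge\lambda$. In the address-readable case, this follows from $\max C\le\tau_i$ and the minimality of $\tau_i$.

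For $q'\in\mathcal W_i$, let $B\subseteq V'$ index the cell coins shared by $q$ and $q'$. Then $X_B(q')=X_B(q)$. Shared relation coins contribute a factor of at most $\varepsilon^{-k}$ to $\Gamma_i$. Call a pointer coin *active* if it is shared and has $\nu<1$. We split the expectation into three parts.

*No active pointer coin, and $B=\emptyset$.* Then $\Gamma_i=1$ unless a relation coin is shared, which has probability at most $k^2/m$. This part is at most $\varepsilon^{-k}k^2/m$.

*No active pointer coin, and $B\ne\emptyset$.* By (2), each $B$ contributes at most
$$\varepsilon^{-k}p^{-|B|}\cdot p^{|B|}2^{-\lambda}=\varepsilon^{-k}2^{-\lambda}.$$

*An active pointer coin.* Then the addresses of $q$ and $q'$ agree on $A=B\cup\{\max C\}$. This is a subset of $V\cap[\tau_i]$, so $\varphi(A,c_i)\ge\psi_i$. By the definition of $\nu$ and by (4),
$$\nu^{-1}=2^{\lambda+\varphi(C,e_z)}/p\le2^{\psi_i-\lambda}/p .$$
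By (2), each $B$ contributes at most
$$\varepsilon^{-k}p^{-|B|-1}2^{\psi_i-\lambda}\cdot p^{|B|+1}2^{-\psi_i}=\varepsilon^{-k}2^{-\lambda}.$$

The total is at most $\varepsilon^{-k}(k^2/m+2^{k+1-\lambda})\le2\varepsilon/k$.

Lemma A.1 now gives a cache $K$. Except with probability $6\varepsilon$, every uncached position of a short question is blocked. It remains to cover the blocked positions.

▶ **Fact 4: with probability at least $1-\varepsilon$, a question satisfies all the following inequalities.**

(i) For all $A,A'\subseteq[T]$ with $C=A\cap A'\ne\emptyset$, and all $1\le i<a\le b\le k$,
$$\iota(X_{A\cup A'},c_{[i,b]})\le\iota(X_A,c_i)+\iota(X_{A'},c_{[a,b]})+\sum_{y=i+1}^{a-1}\iota(X_C,c_y)-\sum_{z=i}^{a-1}\iota(X_C,e_z)+\lambda .$$

(ii) For all $C\subseteq[T]$ and $0\le a<y\le b\le k$, if $L=\max\{\iota(e_a\mid X_C),\iota(e_b\mid X_C)\}$ is at most $\frac15\log n$, then
$$\iota(c_y\mid X_C)\le L+\lambda .$$

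For (i), let $Z=(X_{A\cup A'},c_{[i,b]})$. Assign to each of its values the weight
$$g=\Pr[x_A,c_i]\cdot\prod_{y=i+1}^{a-1}\Pr[c_y\mid x_C,e_{y-1}]\cdot\Pr[x_{A'},c_{[a,b]}\mid x_C,e_{a-1}] .$$
Summing out the factors from right to left shows that the weights total at most one. Hence the values whose probability is below $2^{-\lambda}g$ have total probability at most $2^{-\lambda}$. Every other value satisfies $\iota(Z)\le-\log g+\lambda$. This is (i), because $c_y$ determines $e_{y-1}$.

For (ii), condition on $X_C$. For each integer $\ell\ge0$, let $U_\ell$ be the set of entities that have conditional probability at least $2^{-\ell}$ as a value of $e_a$ or as a value of $e_b$. Then $|U_\ell|\le2^{\ell+1}$. Summing a geometric series for each entity also gives
$$\sum_{\ell\ge0}2^{-\ell}|U_\ell|\le4 .$$

Suppose that (ii) fails, and let $\ell=\lceil L\rceil$. Then $e_a,e_b\in U_\ell$ and $|U_\ell|\le4n^{1/5}\le n^{1/4}$. By sparsity, $c_y$ lies in a set of at most $4k|U_\ell|$ facts determined by $U_\ell$. Its conditional probability is below $2^{1-\ell-\lambda}$. The failure probability is therefore at most
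$$\sum_{\ell\ge0}4k|U_\ell|\,2^{1-\ell-\lambda}\le32k\,2^{-\lambda}.$$

The number of inequalities is bounded in terms of $k$, so a union bound proves the fact for large $\lambda$. We call a question *typical* if it satisfies them all.

▶ **Fact 5: overlapping blocking sets can be merged.**

More precisely, let $i$ be blocked in a short typical question. Let $i<a\le b$, and let $A'\subseteq V$ meet $A_i$ and satisfy $\varphi(A',c_{[a,b]})\le\Delta$. We claim that
$$\varphi(A_i\cup A',c_{[i,b]})\le\varphi(A',c_{[a,b]})+(k+2)\lambda .\tag{5}$$

Put $C=A_i\cap A'$, and $u_z=\iota(e_z\mid X_C)$ for $i\le z\le a-1$. The entity $e_i$ is a function of $c_i$, and $e_{a-1}$ is a function of $c_{[a,b]}$. So (3) bounds $u_i$ and $u_{a-1}$ by $\Delta+\varepsilon\log n$. For intermediate $z$, inequality (ii) with endpoints $i$ and $a-1$ gives
$$u_z\le\iota(c_z\mid X_C)\le\Delta+\lambda+\varepsilon\log n .$$
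Every $u_z$ is thus at most $\frac15\log n$, and (ii) applies to any two of these entities.

Let $z^*$ minimize $u_z$. For $i<y\le z^*$, apply (ii) with endpoints $y-1$ and $z^*$ to get
$$\iota(X_C,c_y)\le\iota(X_C,e_{y-1})+\lambda .$$
For $z^*<y\le a-1$, apply it with endpoints $z^*$ and $y$ to get
$$\iota(X_C,c_y)\le\iota(X_C,e_y)+\lambda .$$

Substitute these bounds in (i), with $A=A_i$. Every term of the second sum cancels except the one for $z^*$. Since $|A_i\cup A'|=|A_i|+|A'|-|C|$, we obtain
$$\varphi(A_i\cup A',c_{[i,b]})\le\psi_i+\varphi(A',c_{[a,b]})-\varphi(C,e_{z^*})+k\lambda .$$
As $i$ is blocked, (4) fails, so $\varphi(C,e_{z^*})>\psi_i-2\lambda$. This proves (5).

▶ **Fact 6: the blocked positions of a short typical question are covered by $|V|$ intervals of length $j$.**

Process the blocked positions from right to left. We maintain a list of pairs $(A,I)$ with three properties:

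- the sets $A\subseteq V$ are nonempty and pairwise disjoint;
- the intervals $I$ are pairwise disjoint, start at processed positions, and cover all processed positions;
- after $d$ steps, every pair has $\varphi(A,c_I)\le d(k+2)\lambda$.

Let $i$ be the next blocked position. If $A_i$ meets no set in the list, add $(A_i,\{i\})$. Otherwise, let $(A',[a,b])$ be the rightmost pair whose set meets $A_i$. Remove this pair and all pairs to its left, and add $(A_i\cup A',[i,b])$. The new interval contains all removed intervals. The new set is disjoint from the remaining sets. The third property is preserved by (5).

At the end, every pair has $\varphi(A,c_I)\le\Delta-1$. On the other hand,
$$\iota(X_A,c_I)\ge\iota(c_I)=\log N+(|I|-1)\log m .$$
Combining the two bounds gives
$$(|I|-1)\log m\le h|A|+\Delta-1<j|A|\log m .$$
Hence $|I|\le j|A|$, and $I$ is covered by $|A|$ intervals of length $j$. The sets $A$ are disjoint subsets of $V$, which proves the fact.

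Except with probability $7\varepsilon$, a short question therefore satisfies $\mathrm{cov}_j(q,K)\le|V|$. Since $|V|$ is at most the number of calls, Theorem 3.3 follows. ∎

### A.4 Proof of Theorem 5.1

Set
$$p=\frac{\varepsilon}{\Lambda},\qquad\eta=\frac{\varepsilon p^T}{kT},\qquad p_0=\frac{\varepsilon\eta}{kT},\qquad Q=\frac{kTw}{\eta}.$$
The hypothesis on $m$ gives
$$Q\le wm\le n^\varepsilon,\qquad \log M=O(\log n),\qquad \frac{2k^2}{mp_0}\le\frac{\varepsilon p^T}{k}.$$

A cell is *attached* to $(i,c)$ if it is read with probability at least $\eta$ given $c_i=c$. At most $T/\eta$ cells are attached to each pair. In this section, a cell is *popular* if it is attached to more than $Q$ pairs. There are at most $kNT/(\eta Q)=N/w$ popular cells.

For a question $q$, let $\rho_i$ be the first round that requests a non-popular cell attached to $(i,c_i)$. Set $\rho_i=\infty$ if there is no such round. Let $\mathcal W_i$ consist of the correctly answered questions for which either

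1. $\rho_i=\infty$, or
2. $\rho_{i'}\le\rho_i<\infty$ for some $i'>i$.

If $q$ is answered correctly, the values $\rho_i$ over the positions with $q\notin\mathcal W_i$ are finite and strictly increasing. The number of rounds is at least the number of these positions. It therefore suffices to verify the hypotheses of Lemma A.1.

**The sketch.** Each cell has a coin of probability $p$, and each relation has a coin of probability $p_0$. The sketch contains the address and content of each cell that is popular or whose coin succeeds. For each relation $r$ whose coin succeeds, it contains $f_r$ and, for all $i$ and $e$, the addresses of the cells attached to $(i,(e,r))$.

▶ **Fact 1: the sketch has expected length $O(\varepsilon)H$.**

The cells take $O(N+pS)$ bits in expectation. The relations and their lists take $O(p_0kT/\eta)\,H$ bits in expectation. Both quantities are $O(\varepsilon)H$.

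▶ **Fact 2: if $q\in\mathcal W_i$, then $c_i$ can be decoded.**

Put $\rho=\infty$ in case 1. In case 2, fix $i'$ and put $\rho=\rho_{i'}$. Let $\Omega_i(q)$ contain the coins of the relations $r_y$ for $y\ne i$, and the coins of the non-popular cells requested before round $\rho$.

Suppose that these coins succeed. As before, the hint names $i$, the case and the other relations, and the decoder reconstructs $q$. In case 1, it runs the algorithm and obtains $e_k$.

In case 2, it computes the addresses requested in round $\rho$. One of them is a non-popular cell $x$ attached to $(i',c_{i'})$. The hint gives $i'$ and identifies $x$ among at most $T$ addresses. The sketch determines all entities $e$ such that $x$ is attached to $(i',(e,r_{i'}))$. There are at most $Q$ of them, and the hint selects $e_{i'-1}$.

In both cases the decoder walks back to $e_i$. The hint has $O(\varepsilon\log n)$ bits.

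▶ **Fact 3: condition (c) of Lemma A.1 holds.**

Since $\rho\le\rho_i$, no cell with a coin in $\Omega_i(q)$ is attached to $(i,c_i)$. Hence $q'$ shares a cell coin with $q$ with probability at most $T\eta$.

Let $d$ be the number of positions $y\ne i$ at which the relation of $q'$ belongs to $\{r_{y'}:y'\ne i\}$. These events are independent, and each has probability at most $k/m$. Therefore
$$\mathbb E\,p_0^{-d}\le\Big(1+\frac{k}{mp_0}\Big)^k\le1+\frac{2k^2}{mp_0}.$$
At most $T$ cell coins and at most $d$ relation coins are shared, so
$$\Gamma_i-1\le p^{-T}\big(p_0^{-d}-1+\mathbf 1\{\text{a cell coin is shared}\}\big).$$
The expectation in (c) is thus at most
$$p^{-T}\Big(\frac{2k^2}{mp_0}+T\eta\Big)\le\frac{2\varepsilon}{k}.$$
Lemma A.1 completes the proof of Theorem 5.1. ∎
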